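# Decision Trees for Mining Data Streams Based on a Sharp Bound for Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—A decision tree grown from a data stream splits a node when the difference of two information gains exceeds a threshold $C\sqrt{\ln(1/\delta)/(2N)}$. For $N$ independent examples and $K$ classes, Rutkowski, Pietruczuk, Duda, and Jaworski obtained a valid coefficient $C$ of order $K\log N$. In this paper, their theorem is proved with $C=2\log_2K+6$ under the same assumptions. This coefficient depends neither on the sample size nor on the number of attribute values. We then show that the best possible coefficient exceeds $2\log_2K$ for every $K$, and that it equals $2\log_2K+1.4025\ldots+o(1)$ as $K\to\infty$. In particular, Hoeffding's formula is not valid for information gain, even when the full range of the difference is inserted in it.

**Index Terms**—Data streams, decision trees, information gain, McDiarmid's bound, entropy method, optimal constants

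## 1 Introduction

### 1.1 Motivation and Results

An incremental tree learner has to choose a splitting attribute after seeing only a part of the stream. Let $f(Z)$ be the difference between the information gains of two fixed attributes on a sample $Z$ of $N$ independent examples from $K\ge2$ classes. The learner needs a threshold

$$\epsilon=C\sqrt{\frac{\ln(1/\delta)}{2N}}\tag{1}$$

such that

$$\Pr\big(f(Z)-E[f(Z)]>\epsilon\big)\le\delta.\tag{2}$$

Domingos and Hulten [7] took $C=\log_2K$. Rutkowski et al. [19] observed that Hoeffding's inequality does not justify this choice. Their main result, Theorem 1 of [19], establishes (2) with

$$C=6(K\log_2eN+\log_22N)+2\log_2K,\tag{3}$$

and they asked for an improvement. The question matters in practice: in a recent study [11], trees using (3) did not grow on any of 18 streams.

Let $C^*(K)$ be the infimum of the coefficients for which (2) holds for all $N$, all $\delta\in(0,1)$, all finite sets of attribute values, and all independent examples. As in [19], the examples need not be identically distributed. Our results are the following:

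1. $C^*(K)$ is finite, and $C=2\log_2K+6$ is always valid (Theorem 1).
2. $C^*(K)>2\log_2K$ for every $K\ge2$ (Theorem 2). Thus Theorem 1 is within an additive 6 of the optimum.
3. $C^*(K)-2\log_2K$ converges to an explicit constant, $1.4025\ldots$ (Theorem 2).

### 1.2 Information Gain and Its Increments

Let $Z=(X_1,\dots,X_N)$, where each $X_i$ consists of attribute values and a class. For an attribute $a$ with $|a|$ values, let $n_x$ count the examples with value $x$, and let $n_{xy}$ count those among them with class $y$. With $0\ln0=0$, put

$$F_a=\sum_xn_x\ln n_x-\sum_{x,y}n_{xy}\ln n_{xy}.\tag{4}$$

The weighted entropy of $a$, in bits, is $H_a(Z)=F_a/(N\ln2)$. The information gain is $Gain_a(Z)=H(Z)-H_a(Z)$, where $H(Z)$ is the empirical class entropy. Hence

$$f(Z)=Gain_a(Z)-Gain_b(Z)=\frac{G}{N\ln2},\qquad G=F_b-F_a.$$

We write $\ell=\ln K$, so that $0\le F_a\le N\ell$.

For $n\ge1$, let $d(n)=n\ln n-(n-1)\ln(n-1)$. If $X_i$ has value $x$ and class $y$, deleting it lowers $F_a$ by

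$$D_i^a=d(n_x)-d(n_{xy}).\tag{5}$$

The sequence $d(n)-\ln n$ increases from 0 to 1. Therefore

$$0\le\ln\frac{n_x}{n_{xy}}\le D_i^a\le1+\ln\frac{n_x}{n_{xy}}.\tag{6}$$

Each pair $(x,y)$ thus contributes at most $en_x$ to $\sum_ie^{D_i^a}$, and every sample satisfies

$$\sum_{i=1}^Ne^{D_i^a}\le eKN.\tag{7}$$

A single increment can be of order $\ln N$, but by (7) few increments are much larger than $\ln K$. Both of our upper bounds rest on this fact.

### 1.3 Earlier Bounds for Stream Data

Antos and Kontoyiannis [3] applied McDiarmid's inequality to the empirical entropy. Since $0\le D_i^a\le\ln(eN)$, their argument gives (2) with $C=2\log_2(eN)$. De Rosa and Cesa-Bianchi [6] obtained confidence intervals of the same order $\ln N/\sqrt N$ for two classes and binary splits, and also accounted for the bias. The example in Section 2 of [19] shows that worst-case differences cannot remove the factor $\ln N$. Other work on streams uses a Gaussian approximation [18], other split measures [9], [13], [17], or anytime-valid tests [2].

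A logarithmic dependence on the alphabet size is known in related problems. For identically distributed data on $K$ symbols, Jiao et al. [10] bound the variance of the empirical entropy by $O(\ln^2K/N)$. Zhao [20] proves exponential bounds on this scale for the log-likelihood evaluated at the true probabilities. For identically distributed data, such bounds can be combined with concentration of the empirical relative entropy [1], [4], at the cost of terms that grow with $K|a|$ and $K|b|$. To our knowledge, neither the finiteness of $C^*(K)$ nor its asymptotic value has been established before.

Section 2 presents the probabilistic tool. Sections 3 and 4 state the new bound and its optimality. Sections 5 and 6 concern its use and its numerical size, and Section 7 lists open questions. The theorems are proved in the appendices.

## 2 An Inequality for Differences Bounded on Average

We use the entropy method of Ledoux and of Boucheron, Lugosi, and Massart [5]. All random variables derived from the sample take finitely many values. Let $P=P_1\times\dots\times P_N$ be the law of $Z$. For a law $Q\ll P$, let $Q_i$ be the conditional law of $X_i$ given the other examples. Subadditivity of entropy [5, Ch. 4] states that the Kullback–Leibler divergence satisfies

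$$KL(Q\|P)\le\sum_iE_Q\,KL(Q_i\|P_i).\tag{8}$$

Let $\Phi$ be a function of $Z$. We call $g_1,\dots,g_N$ *increments* of $\Phi$ if $\Phi-g_i$ does not depend on $X_i$. Define

$$\psi(\lambda)=\ln Ee^{\lambda(\Phi-E\Phi)},\qquad dQ^\lambda=e^{\lambda(\Phi-E\Phi)-\psi(\lambda)}dP.$$

The next lemma is a form of the standard Herbst argument.

**Lemma 1.** *For $Q=Q^\lambda$, let $\kappa_i(s)=\ln E_{Q_i}\exp\big(s(g_i-E_{Q_i}g_i)\big)$. Then*

$$KL(Q^\lambda\|P)\le\sum_iE_Q\,\kappa_i(-\lambda),\qquad\psi(\lambda)=\lambda\int_0^\lambda\frac{KL(Q^s\|P)}{s^2}\,ds.\tag{9}$$

**Proof.** We have $dP_i/dQ_i=e^{-\lambda g_i}/E_{Q_i}e^{-\lambda g_i}$. Hence $KL(Q_i\|P_i)=\kappa_i(-\lambda)$, and (8) gives the first claim. The second follows from $KL(Q^s\|P)=s\psi'(s)-\psi(s)=s^2(\psi(s)/s)'$ and $\psi(0)=\psi'(0)=0$. □

**Lemma 2.** *Let $L>0$, and suppose that $\sum_i\cosh g_i\le N\cosh L$ for every sample. Then, for $x>0$,*

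$$\Pr(\Phi-E\Phi\ge NL^2x)\le\exp\big(-NL^2(x-1+e^{-x})\big).\tag{10}$$

**Proof.** See Appendix I. □

**Remark.** The idea of bounding a sum over the increments comes from the theory of self-bounding functions [5], [14]. Maurer and Pontil [15] also allow subexponential increments. Their norms are taken at the worst configuration of the other examples, and for $G$ they can be of order $\ln N$.

## 3 The Bound for Information Gain

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent examples from $K\ge2$ classes. Fix two attributes $a,b$ and $\delta\in(0,1)$. If*

$$\epsilon=(2\log_2K+6)\sqrt{\frac{\ln(1/\delta)}{2N}},\tag{11}$$

*then $\Pr(f(Z)-E[f(Z)]>\epsilon)\le\delta$.*

**Proof.** See Appendix I. □

A statement about the whole stream requires two more steps, because the empirical gain is biased and the leading attribute is selected from the data. We handle the bias as in [6], [16].

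**Corollary 1.** *Suppose that the examples are also identically distributed and that there are $J\ge2$ attributes. Compute $\epsilon$ from (11) with $\delta/(J-1)$ in place of $\delta$. Split on the attribute $a$ with the largest empirical gain if its lead over the runner-up exceeds $\epsilon+\beta_a$, where*

$$\beta_a=\log_2\Big(1+\frac{K|a|-1}{N}\Big).$$

*Then the probability of splitting on an attribute whose population gain is not maximal is at most $\delta$.*

**Proof.** Let $p$ be the joint law of $a$ and the class, let $p_a$ be the law of $a$, and let hats denote empirical laws. The population conditional entropy $H_a^\infty$ satisfies

$$(H_a^\infty-EH_a(Z))\ln2=E\big[KL(\hat p\|p)-KL(\hat p_a\|p_a)\big].$$

The right side is nonnegative by the chain rule. It is at most $\beta_a\ln2$, because $KL\le\ln(1+\chi^2)$ and $E\chi^2(\hat p\|p)\le(K|a|-1)/N$.

Fix an attribute $b$ with maximal population gain. For every $a\ne b$, it follows that $E[Gain_a(Z)-Gain_b(Z)]\le\beta_a$. A split on $a$ therefore requires a deviation larger than $\epsilon$. Apply Theorem 1 and sum over the $J-1$ choices of $a$. □

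**Example 1.** Take $K=3$, $N=500{,}000$, and $\delta=0.05$, as in Example 1 of [19]. Coefficient (3) gives $\epsilon\approx0.8472$, while (11) gives $\epsilon\approx0.0159$.

**Example 2.** Take $K=8$, $f(Z)=2.28885$, and $\delta=0.05$, as in Example 2 of [19]. With (3), the condition $f(Z)>\epsilon$ requires $327{,}742$ examples. With (11), it requires 42.

## 4 The Optimal Coefficient

Define

$$\gamma=\max_{z>0}\Big\{z\ln\Big(1+\frac1z\Big)-\ln(1+z)\Big\}=0.17923\ldots,\qquad c_*=1-\ln2+\gamma.\tag{12}$$

The function in braces tends to 0 as $z\to0$, is positive at $1/4$, vanishes at 1, and decreases on $[1,\infty)$. So the maximum is attained in $(0,1)$. With $\rho=z/(1+z)$, the function is at most $\sqrt\rho-\rho$. Hence $\gamma\le1/4<1-\ln2$.

**Theorem 2.** *For every $K\ge2$, we have $C^*(K)>2\log_2K$. Moreover, as $K\to\infty$,*

$$C^*(K)=2\log_2K+\frac{2c_*}{\ln2}+O\Big(\frac{(\ln\ln K)^2}{\ln K}\Big),\qquad\frac{2c_*}{\ln2}=1.4025\ldots\tag{13}$$

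**Proof.** The lower bounds are proved in Appendix II and the upper bound in Appendix III. □

Since $f(Z)\in[-\log_2K,\log_2K]$, a formal use of Hoeffding's inequality would give $C=2\log_2K$. The need to double the threshold of [7] was noted in [6], [13]. Theorem 2 shows that for independent examples even the doubled threshold is too small.

**Example 3.** The leading term is also necessary for stationary streams. Let the class $Y$ be uniform, and let an independent fair coin decide whether $(a,b)=(Y,0)$ or $(0,Y)$. By symmetry, $Ef(Z)=0$. If $S$ examples have $b=0$, then

$$f(Z)=(2S/N-1)\log_2K+O_P(1/N),$$

because the empirical class entropy of each of the two groups is $\log_2K-O_P(1/N)$. Thus $\sqrt Nf(Z)/\log_2K$ is asymptotically standard normal, and every $C<2\log_2K$ fails for small $\delta$. For $C=\log_2K$ and $\delta=10^{-7}$, the probability in (2) tends to about $0.0023$.

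## 5 Use in the Tree Algorithm

The rule of Corollary 1 uses only the counts already stored by the algorithms of [7], [19]. It concerns one sample size. If a leaf is examined at a predetermined sequence of sample sizes, the $k$th examination should use $\delta/(k(k+1))$ in place of $\delta$. For independent, identically distributed examples, the union bound then shows that the rule ever selects a suboptimal attribute at that leaf with probability at most $\delta$. Splits forced by tie breaking are not covered by this guarantee.

## 6 Numerical Comparison

Table 1 evaluates the coefficients discussed above. Its entries come from the formulas, not from simulations.

**TABLE 1. The Coefficient $C$ in (1)**

| $K$ | $N$ | Formula (3) | $2\log_2(eN)$ | Theorem 1 | Lower bound on $C^*(K)$ |
|---|---|---|---|---|---|
| 2 | $10^3$ | 204.7 | 22.8 | 8.0 | 2.0 |
| 2 | $10^6$ | 384.1 | 42.7 | 8.0 | 2.0 |
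| 10 | $10^6$ | 1,414.7 | 42.7 | 12.6 | 6.6 |
| 100 | $10^6$ | 12,963.4 | 42.7 | 19.3 | 13.3 |

Theorem 1 improves on (3) for all $K$ and $N$, and on $2\log_2(eN)$ whenever $N\ge3K$.

## 7 Final Remarks

Information gain obeys a bound of Hoeffding's form, with a coefficient that depends only on the number of classes. We determined this coefficient within 6 for every $K$, and within $o(1)$ for large $K$. Its exact value for small $K$ remains open. So does its second-order term for identically distributed examples, since the extremal sample in Appendix II is not of that kind.

## Appendix I: Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** First consider one random variable $g$. Put $\kappa(s)=\ln Ee^{s(g-Eg)}$ and $M=E\cosh g$. We claim that

$$\kappa(\pm s)\le(\operatorname{arcosh}M)^2\big(-\ln(1-s)-s\big),\qquad0\le s<1.\tag{14}$$

By symmetry, it suffices to treat the plus sign. Let $E_s$ denote expectation with density proportional to $e^{sg}$, and let $\theta=1-s$. Choose $m$ so that $E_se^{\theta(g-m)}=E_se^{-\theta(g-m)}$. Then

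$$2\ln E_s\cosh(\theta(g-m))=\kappa(1)+\kappa(2s-1)-2\kappa(s).$$

The function $\kappa$ is convex and nonnegative, and $2s-1\in[-1,s]$. Hence $\kappa(2s-1)\le\kappa(-1)+\kappa(s)$, and the right side is at most

$$\kappa(1)+\kappa(-1)=\ln(Ee^g\,Ee^{-g})\le2\ln M.$$

The function $v\mapsto\cosh\sqrt v$ is convex and increasing. By Jensen's inequality,

$$\kappa''(s)\le E_s(g-m)^2\le\frac{(\operatorname{arcosh}M)^2}{(1-s)^2}.$$

Integrating twice proves (14).

Now take $Q=Q^\lambda$ with $0<\lambda<1$, and apply (14) under each $Q_i$. The quantities $M_i=E_{Q_i}\cosh g_i$ satisfy $\sum_iE_QM_i\le N\cosh L$. The function $\operatorname{arcosh}^2$ is concave and increasing, being the inverse of $\cosh\sqrt v$. Lemma 1 and Jensen's inequality therefore give

$$KL(Q^\lambda\|P)\le NL^2\sum_{k\ge2}\frac{\lambda^k}{k},$$

and then

$$\psi(\lambda)\le NL^2\sum_{k\ge2}\frac{\lambda^k}{k(k-1)}=NL^2\big(\lambda+(1-\lambda)\ln(1-\lambda)\big).$$

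The exponential Markov inequality with $\lambda=1-e^{-x}$ yields (10). □

**Proof of Theorem 1.** The function $G$ has increments $g_i=D_i^b-D_i^a$. Both terms are nonnegative, so $2\cosh g_i\le e^{D_i^a}+e^{D_i^b}$. By (7), Lemma 2 applies with $L=\ln(2eK)$.

We bound $\Pr(G-EG>Nt)$. Since $|G|\le N\ell$, we may assume that $0<t\le2\ell$. Put $x=t/L^2$. By Jensen's inequality,

$$x-1+e^{-x}=\frac{x^2}2\int_0^12(1-z)e^{-zx}\,dz\ge\frac{x^2}2e^{-x/3}.$$

Since $\ell\le L-1$,

$$\frac x6\le\frac{\ell}{3L^2}\le\frac1{3L+1}\le\ln\Big(1+\frac1{3L}\Big).$$

Thus $Le^{x/6}\le L+1/3<\ln(8K)$, and (10) gives

$$\Pr(G-EG>Nt)\le\exp\Big(-\frac{Nt^2}{2\ln^2(8K)}\Big).$$

For $t=\epsilon\ln2$, with $\epsilon$ given by (11), the right side equals $\delta$. □

## Appendix II: Lower Bounds in Theorem 2

Let $B_m$ denote a binomial variable with parameters $m$ and $1/2$. We use the identity

$$E\frac1{1+B_{k-1}}=\frac2k(1-2^{-k}).\tag{15}$$

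**Lemma 3.** *For $k\ge1$, we have $E\,d(1+B_{k-1})\ge\ln k$. The inequality is strict for $k\ge3$.*

**Proof.** For $k=1,2,3$, the left side equals $0$, $\ln2$, and $\frac14\ln108>\ln3$. Let $k\ge4$ and $B=B_{k-1}$. By (15) and Jensen's inequality, $E\ln(1+B)\ge\ln(k/2)+2^{-k}$. The difference $d(1+B)-\ln(1+B)$ is 0 for $B=0$, is $\ln2$ for $B=1$, and is at least $\ln(9/4)$ otherwise. Since $\Pr(B\ge2)\ge1/2$,

$$E\,d(1+B)\ge\ln k+\tfrac12\ln\tfrac98-2^{-k}(\ln4-1)>\ln k.\qquad\square$$

**Reduction to a variance.** Let $C$ be a valid coefficient and put $\sigma=C\ln2/2$. Take any independent sample with $v=\operatorname{Var}(G)/N>0$. Join many independent copies of it, using the same classes but disjoint sets of attribute values. By (4), $G$ is additive over the copies. The central limit theorem and (2) show that a standard normal variable exceeds $\sigma\sqrt{2\ln(1/\delta)/v}$ with probability at most $\delta$. Letting $\delta\to0$ gives $\sigma\ge\sqrt v$.

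Suppose now that the $X_i$ are determined by independent fair signs $\xi_i$, and that reversing $\xi_i$ exchanges the values of $a$ and $b$ in $X_i$. Bessel's inequality and the Cauchy–Schwarz inequality give

$$\sigma\ge\sqrt v\ge\frac1N\sum_iE[\xi_iG].\tag{16}$$

We have $E[\xi_iG]=E[\xi_i(D_i^b-D_i^a)]$, and reversing all signs exchanges $D_i^a$ and $D_i^b$. Therefore

$$E[\xi_iG]=E[D_i^b\mid\xi_i=1]-E[D_i^b\mid\xi_i=-1].\tag{17}$$

**The bound for every $K$.** For $K\ge3$, take $N=K$. Example $i$ has class $i$, with $(a,b)=(i,0)$ if $\xi_i=1$ and $(a,b)=(0,i)$ otherwise. Then (17) equals $E\,d(1+B_{K-1})$, which exceeds $\ell$ by Lemma 3.

For $K=2$, keep the first example, and let the second have class 2 and $(a,b)=(0,0)$. Then $G=2\xi_1\ln2$ and $\sqrt v=\sqrt2\,\ell$. In both cases, $C^*(K)>2\log_2K$.

**The asymptotic bound.** Let $z\in(0,1)$ attain the maximum in (12), and put $q=\lceil K/z\rceil$. Take one example for each pair $(y,j)$ with $1\le y\le K$ and $1\le j\le q$. It has class $y$, with $(a,b)=(y,j)$ if its sign is 1 and $(a,b)=(j,y)$ otherwise.

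Since $d(n)=\ln(en)+O(1/n)$, identity (15) and Jensen's inequality give

$$E\,d(k+B_m)=\ln(em/2)+O(1/m),\qquad k\in\{1,2\}.$$

Consider an example with $j\ne y$, and the counts in (5) for attribute $b$.

- If its sign is 1, then $n_{xy}=1$. The count $n_x$ is distributed as $1+B_{K-1}$ for $j>K$, and as $2+B_{K+q-3}$ for $j\le K$.
- If its sign is $-1$, then $n_x$ is distributed as $2+B_{K+q-3}$, and $n_{xy}$ as $2+B_{q-2}$.

The examples with $j=y$ form a fraction $1/q$ of the sample and contribute zero to (16). Hence

$$\begin{aligned}\sigma&\ge(1-z)\ln\frac{eK}2+z\ln\frac{e(K+q)}2-\ln\frac{K+q}q-O(\ell/K)\\&=\ell+c_*-O(\ell/K).\end{aligned}$$

This proves the lower bound in (13). □

## Appendix III: Upper Bound in Theorem 2

We treat one attribute and write $D_i=D_i^a$. Throughout, $K$ exceeds a sufficiently large absolute constant, and all implied constants are absolute. Put $h=\ell/2$ and $\tau=\ln\ell$. By (7), every sample satisfies

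$$\sum_i(D_i-\ell-\tau)_+\le\sum_ie^{D_i-\ell-\tau}\le\frac{eN}{\ell}.\tag{18}$$

Lemmas 4 and 5 show that, under $P$, suitably centered increments have average absolute value at most $h+c_*/2+o(1)$. Lemma 6 converts such information into a bound on $\kappa_i$. The last step passes from $P$ to $Q^\lambda$.

**Lemma 4.** *Let $\varphi(n)=n\,d(n)$ and $\varphi(0)=0$. Let $S$ be a sum of independent indicators with means $p_i\le1/2$, and let $\nu=ES$. Then $E\varphi(S)\ge\nu\ln(2\nu)$.*

**Proof.** The sequence $\varphi$ is convex. Indeed, $\varphi(1)=0$, $\varphi(2)=2\ln4$, and $\varphi(3)=3\ln(27/4)>2\varphi(2)$, while for real $t\ge2$,

$$\varphi''(t)=2\ln\Big(1+\frac1{t-1}\Big)-\frac1{t-1}>0.$$

We use a reduction going back to Hoeffding [8]. If $p_i+p_j$ and the other means are fixed, convexity makes $E\varphi(S)$ a nondecreasing affine function of $p_ip_j$. Moving pairs of means apart, we may assume that at most one mean lies outside $\{0,1/2\}$. The difference $E\varphi(S)-\nu\ln(2\nu)$ is concave in that mean, so we may move it to an endpoint as well. Then $S=B_k$ for some $k$. The case $k=0$ is trivial, and otherwise Lemma 3 gives

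$$E\varphi(B_k)=\tfrac k2E\,d(1+B_{k-1})\ge\tfrac k2\ln k.\qquad\square$$

**Lemma 5.** *There are deterministic $t_i\in\{0,\tau\}$ such that the variables*

$$W_i=\max\{D_i-\ell-t_i,\ t_i-D_i,\ -5\tau\}$$

*satisfy $\sum_iE_PW_i\le Nc_*/2+O(N/\ell)$.*

**Proof.** *Step 1: approximating the increments.* Let $\mu_x=En_x$ and $\mu_{xy}=En_{xy}$. If $X_i$ has value $x$ and class $y$, put

$$\bar D_i=\ln\frac{1+\mu_x}{1+\mu_{xy}},\qquad\eta_i=|D_i-\bar D_i|.$$

Given $X_i$, we have $n_x=1+S$, where $S$ is a sum of independent indicators with total mean $\nu\in[\mu_x-1,\mu_x]$. Thus $E(1+S)\le1+\mu_x$, and

$$E\frac1{1+S}=\int_0^1E[s^S]\,ds\le\int_0^1e^{-\nu(1-s)}\,ds\le\frac2{1+\nu}\le\frac4{1+\mu_x}.$$

So $\exp|\ln(n_x/(1+\mu_x))|$ has conditional mean at most 5. The same argument applies to $n_{xy}$. By (6) and the Cauchy–Schwarz inequality, $E[e^{\eta_i/2}\mid X_i]\le5\sqrt e<9$. In particular,

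$$E[\eta_i\mid X_i]\le5,\qquad E(\eta_i-2\tau)_+\le9/\ell.\tag{19}$$

*Step 2: choosing the centers.* Call example $i$ *rare* if $\bar D_i\ge\ell-2\tau$, *common* if $\bar D_i\le2\tau$, and *intermediate* otherwise. Its type depends only on its pair $(x,y)$. For $\ell\ge10\tau$, the definition of $W_i$ gives

$$W_i\le\begin{cases}D_i-\ell-t_i+2(\eta_i-2\tau)_+&\text{if }i\text{ is rare},\\t_i-D_i+2(\eta_i-2\tau)_+&\text{if }i\text{ is common},\\-\tau+\eta_i&\text{if }i\text{ is intermediate}.\end{cases}\tag{20}$$

Let $p_i$ be the probability that $i$ is rare. If $p_i\le1/2$, set $t_i=0$ and *mark* example $i$ whenever it is rare. If $p_i>1/2$, set $t_i=\tau$ and, when the example is rare, mark it using an independent coin of probability $1/(2p_i)$. Each example is then marked with probability at most $1/2$.

Example $i$ is rare and unmarked with probability $\pi_i=(p_i-1/2)_+$. The terms $\pm t_i$ in (20) contribute at most $-2\tau\pi_i$ in expectation. When $i$ is rare and unmarked, we bound $D_i-\ell$ by $\tau+(D_i-\ell-\tau)_+$. Let $U$ count the examples that are neither marked nor common, and put

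$$\Sigma=\sum_{i\text{ marked}}(D_i-\ell)-\sum_{i\text{ common}}D_i.$$

Then (18)–(20) imply

$$\sum_iEW_i\le E\Sigma-(\tau-5)EU+O(N/\ell).\tag{21}$$

*Step 3: one attribute value.* Fix $x$. Among its $n=n_x$ examples, let $r$ be marked, $s$ be common, and $m=n-r-s$ be neither. Let $r_y$ count the marked ones of class $y$.

A marked example of class $y$ has $D_i\le\ln(en)-d(r_y)$. A common example shares its pair $(x,y)$ with no marked example, so (6) gives $D_i\ge\ln(n/(n-r))$. The contribution of $x$ to $\Sigma$ is therefore at most

$$(1-\ln2)r+\Big[r\ln\frac nr-s\ln\frac n{n-r}\Big]+\Big[r\ln\frac{2r}K-\sum_y\varphi(r_y)\Big],\tag{22}$$

where terms with a zero coefficient are zero.

The first bracket vanishes if $r\in\{0,n\}$. Otherwise, with $z=r/(n-r)$, it equals

$$(s+m)z\ln(1+1/z)-s\ln(1+z)\le\gamma s+m.$$

In all cases it is at most $\gamma(n-r)+m$.

For the second bracket, put $\nu_y=Er_y$ and $\nu=Er$. The bracket vanishes if $\nu=0$. Otherwise, Lemma 4 and convexity give

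$$\sum_yE\varphi(r_y)\ge\sum_y\nu_y\ln(2\nu_y)\ge\nu\ln\frac{2\nu}K.$$

The mean of the bracket is then at most $E[r\ln(r/\nu)]\le\operatorname{Var}(r)/\nu\le1$. Moreover, $\nu>0$ forces $1+\mu_x\ge K/\ell^2$. Since $\sum_x\mu_x=N$, this happens for at most $N/(K/\ell^2-1)=O(N/\ell)$ values $x$.

*Step 4: summation.* The expected number of marked examples is at most $N/2$, and $1-\ln2>\gamma$. Summing (22) over $x$ gives

$$E\Sigma\le\gamma N+(1-\ln2-\gamma)\frac N2+EU+O(N/\ell)=\frac{Nc_*}2+EU+O(N/\ell).$$

Insert this in (21) and use $\tau\ge6$. □

The next lemma refines Hoeffding's lemma for a variable with a random range.

**Lemma 6.** *There are absolute constants $c_0,C_0>0$ such that, if $|g|\le h+W$ and $|\lambda|h\le4$, then*

$$\ln Ee^{\lambda(g-Eg)}\le\frac{\lambda^2h^2}2+\lambda^2h\,EW-c_0\lambda^4h^4+C_0\lambda^2E\big[W^2e^{|\lambda W|}\big].$$

**Proof.** We may assume that $\lambda>0$. Put $u=\lambda h$. Introduce a random sign $\xi$ with $E[\xi(h+W)\mid g,W]=g$. By the conditional Jensen inequality, it suffices to treat $g=\xi(h+W)$.

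Let $\nu=E\xi$ and $M=Ee^{u\xi}=\cosh u+\nu\sinh u\ge e^{-4}$. The inequalities $e^v\le1+v+v^2e^{|v|}$ and $\ln w\le\ln M+(w-M)/M$ give

$$\ln Ee^{\lambda(g-Eg)}\le(\ln M-u\nu)+\lambda E\Big[\Big(\frac{e^{u\xi}}M-1\Big)\xi W\Big]+e^8\lambda^2E\big[W^2e^{|\lambda W|}\big].\tag{23}$$

The second derivative of $s\mapsto\ln Ee^{s\xi}$ is

$$1-\Big(\frac{\nu+\tanh s}{1+\nu\tanh s}\Big)^2\le1-\frac{(\nu+\tanh s)^2}4.$$

Let $T$ have density $2(1-t)$ on $[0,1]$, and put $Y=\tanh(uT)$. Taylor's formula gives

$$\ln M-u\nu\le\frac{u^2}2-\frac{u^2}8\big((\nu+EY)^2+\operatorname{Var}Y\big).$$

Here $\operatorname{Var}Y\ge u^2\operatorname{Var}(T)/\cosh^44$. Also $|EY|\le u$, so $\nu^2\le2(\nu+EY)^2+2u^2$. Hence, for an absolute $c_0>0$,

$$\ln M-u\nu\le\frac{u^2}2-2c_0u^2(\nu^2+u^2).$$

Next, uniformly for $u\le4$,

$$\Big(\frac{e^{u\xi}}M-1\Big)\xi=\frac{(1-\nu\xi)\sinh u}M=u+O\big(u(|\nu|+u)\big).$$

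By the arithmetic–geometric mean inequality, the middle term of (23) is at most

$$\lambda u\,EW+c_0u^2(\nu^2+u^2)+O(\lambda^2EW^2).$$

Adding the estimates proves the lemma. □

**Completion of the proof.** Apply Lemma 1 to $\Phi=F_a$ with the increments $g_i=D_i-h-t_i$. They satisfy $|g_i|\le h+W_i$. Let $u=|\lambda|h\le4$, $Q=Q^\lambda$, and $I=KL(Q\|P)/N$.

We have $|W_i|\le5\tau+(D_i-\ell)_+$ and $|\lambda|\le8/\ell$. Therefore

$$W_i^2e^{|\lambda W_i|}=O\big(\tau^2(1+e^{D_i-\ell})\big),$$

and by (7) these terms sum to $O(N\tau^2)$ on every sample. Applying Lemma 6 under each $Q_i$ yields

$$I\le\frac{u^2}2+\frac{\lambda^2h}N\sum_iE_QW_i-c_0u^4+O(\lambda^2\tau^2).\tag{24}$$

Put $V=\sum_i\min(W_i,\tau)$. By (18),

$$V\le\sum_iW_i\le V+eN/\ell.\tag{25}$$

Since $V\le N\tau$, inequality (24) gives the preliminary bound $I\le u^2$ for large $K$.

The function $V$ has bounded differences. Indeed, $n(d(n+1)-d(n))\le2$ for $n\ge1$, because $d(2)=\ln4$ and $d'(t)\le1/(t-1)$. By (5), deleting or inserting one example changes the increments of the other examples by at most 4 in total absolute value. Each term of $V$ is a 1-Lipschitz function of $D_i$ with values in $[-5\tau,\tau]$. So replacing one example changes $V$ by at most $6\tau+8$.

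Marton's transportation inequality [12], [5, Ch. 8] states that if $P$ is a product law and all differences of $V$ are at most $w$, then

$$E_QV-E_PV\le w\sqrt{N\,KL(Q\|P)/2}.$$

Together with $I\le u^2$, (25), and Lemma 5, this gives

$$\frac1N\sum_iE_QW_i\le\frac{c_*}2+O(1/\ell)+O(\tau u).$$

The last term contributes $O(|\lambda|\tau u^2)$ to (24), which is at most $c_0u^4+O(\lambda^2\tau^2)$. Consequently,

$$I\le\frac{\lambda^2}2\big(h^2+c_*h+O(\tau^2)\big)\le\frac{\lambda^2\sigma^2}8,\qquad\sigma=\ell+c_*+C_1\frac{\tau^2}{\ell},$$

for an absolute constant $C_1>0$. By (9),

$$\ln Ee^{\lambda(F_a-EF_a)}\le\frac{N\lambda^2\sigma^2}8\tag{26}$$

for $|\lambda|\le8/\ell$. For larger $|\lambda|$, the left side is at most $N|\lambda|\ell\le N\lambda^2\ell^2/8$. So (26) holds for all real $\lambda$.

The same bound holds for $F_b$. The Cauchy–Schwarz inequality now gives $\ln Ee^{\lambda(G-EG)}\le N\lambda^2\sigma^2/2$, and hence

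$$\Pr(G-EG>Nt)\le e^{-Nt^2/(2\sigma^2)},\qquad t>0.$$

Thus $C^*(K)\le2\sigma/\ln2$, which is the upper bound in (13). □
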